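\documentclass[10pt,twocolumn,english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}

\title{Sub-Nyquist Radar via Pulse-Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples a pulse-Doppler radar needs in order to identify every scene of $L$ targets with continuous delays and Doppler frequencies. Bar-Ilan and Eldar showed that $4L^2$ samples are necessary when the same Fourier coefficients are acquired from every pulse. When the coefficients may change between pulses, the best known design is the hyperbolic cross, with order $L\log L$ samples. Here we go below both counts. If the receiver's mixing waveform changes between pulses, the minimal number of samples is exactly $2L$: one sample per pulse suffices, with no increase in bandwidth or number of pulses. If echoes may wrap around the pulse repetition interval, the minimum is exactly $3L$. For receivers which acquire only individual Fourier coefficients, we prove that $O(L\sqrt{\log L}\log\log L)$ of the original $4L^2$ coefficients suffice, provided that the targets avoid a fixed, arbitrarily thin guard band in delay and in Doppler. All designs are non-adaptive and recover every noiseless scene, with no separation between targets.
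\end{abstract}

\section{Introduction}
\label{sec:Intro}

We consider noiseless recovery of at most $L$ point targets by a pulse-Doppler radar. Each target has an unknown delay, Doppler frequency and complex amplitude. The receiver takes linear samples which are fixed in advance, and it must succeed on every scene, including scenes whose targets share delays or Doppler frequencies.

Bar-Ilan and Eldar \cite{BE} studied a receiver which extracts one set $\kappa$ of Fourier coefficients from each of $P$ pulses. Their Theorem~1 states that perfect recovery requires $|\kappa|\ge 2L$ and $P\ge 2L$, and hence $4L^2$ samples. This is also the minimal count quoted in the survey \cite{ME}. The two requirements multiply because every pulse is sampled in the same way. Our goal is to find out what can be gained by removing this restriction.

Past work on the multivariate Prony problem gives a partial answer. Sauer \cite{Sauer} proved that the hyperbolic cross has a universal interpolation property. Diederichs, Kolountzakis and Papageorgiou \cite{DKP} deduced that the $O(L\log L)$ coefficients with harmonic index $k\ge0$ and pulse index $p\ge0$ satisfying $(k+1)(p+1)\le 2L$ determine every scene. They left open whether $O(L)$ coefficients suffice. To our knowledge, no predetermined set of $o(L\log L)$ coefficients was known, with or without a guard band. Methods using $O(L)$ Fourier samples either choose them adaptively or exclude some scenes \cite{PW,CL,PBV}.

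Our approach has two parts. The first uses the mixing architecture of \cite{GTE}, in which one analog channel produces a prescribed combination of Fourier coefficients. We choose the combinations so that delay is encoded in the modulus of a single complex number, whose phase then reveals the Doppler frequency. The second part uses no such combinations. We sample a small family of rectangles in the $(k,p)$ plane, and show that two scenes which agree on them must lie on algebraic curves of low degree. This leaves so few possible ambiguities that random samples remove all of them.

The main results are as follows:
\begin{enumerate}
\item \textbf{Exact minimal count} -- in the signal model of \cite{BE}, exactly $2L$ samples are needed. One receiver attains the minimal numbers of samples, pulses and harmonics at once (Theorem~\ref{thm:2L}).
\item \textbf{Doppler grid} -- for a grid of $M$ Doppler frequencies, the count $2L\min(M,2L)$ of \cite{BE} also drops to $2L$, using $\min(M,2L)$ pulses (Theorem~\ref{thm:grid}).
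\item \textbf{Cost of wrap-around} -- if delays fill the whole pulse repetition interval cyclically, exactly $3L$ samples are needed (Theorem~\ref{thm:3L}).
\item \textbf{Fewer coefficients than the hyperbolic cross} -- with a guard band of relative width $\delta$, a set of $O(\delta^{-1}L\sqrt{\log L}\log\log L)$ individual Fourier coefficients suffices (Theorem~\ref{thm:direct}).
\end{enumerate}

Section~\ref{sec:Model} sets up the radar model, and Section~\ref{sec:Classic} collects classic facts about exponential sums. Pulse-dependent mixing is treated in Section~\ref{sec:Mixing} and direct sampling in Section~\ref{sec:Direct}. Section~\ref{sec:Previous} compares the results with earlier ones.

We write $j=\sqrt{-1}$, denote the unit circle by $\T$, and use $\log$ for the base two logarithm. For real $a,b\ge0$, $\Pol(a,b)$ is the space of complex polynomials $Q(z,w)$ with $\deg_zQ\le a$ and $\deg_wQ\le b$. The pair $(\deg_zQ,\deg_wQ)$ is the bidegree of $Q$. Throughout, $N=2L$.

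\section{Radar Model}
\label{sec:Model}

We adopt the model of \cite{BE}. A known pulse $h(t)$ with Fourier transform $H(\omega)$ is transmitted with pulse repetition interval (PRI) $\tau$. The $p$th received frame is
\begin{equation}
x_p(t)=\sum_\ell \alpha_\ell\, h(t-\tau_\ell-p\tau)\,e^{-j\nu_\ell p\tau}.
\end{equation}
There are at most $L$ terms, the amplitudes $\alpha_\ell$ are nonzero, and the pairs $(\tau_\ell,\nu_\ell)\in[0,\tau)\times[-\pi/\tau,\pi/\tau)$ are distinct. Define the delay and Doppler nodes
\[
z_\ell=e^{-j2\pi\tau_\ell/\tau},\qquad w_\ell=e^{-j\nu_\ell\tau}.
\]
The $k$th Fourier coefficient of frame $p$ is $\tau^{-1}H(2\pi k/\tau)f[k,p]$, where
\begin{equation}
\label{eq:f}
f[k,p]=\sum_\ell\alpha_\ell z_\ell^kw_\ell^p=\int z^kw^p\,d\mu .
\end{equation}
Here $\mu$ is the measure on $\T^2$ with an atom of mass $\alpha_\ell$ at each $(z_\ell,w_\ell)$. We identify the scene with $\mu$, and assume that $H(2\pi k/\tau)\ne0$ for $0\le k<2L$.

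Each theorem specifies which of the following assumptions it uses.
\begin{enumerate}
\item[\textbf{A1.}] No wrap-around: $\tau_\ell\in[0,\tau_{\max}]$ for a known $0<\tau_{\max}<\tau$.
\item[\textbf{A2.}] Doppler grid: every $\nu_\ell$ is an integer multiple of $2\pi/(\tau M)$, so that $w_\ell^M=1$.
\item[\textbf{A3.}] Guard band: the $z_\ell$ lie in a known arc of length at most $2\pi(1-\delta)$, and so do the $w_\ell$, where $0<\delta<1$.
\end{enumerate}
Assumption \textbf{A1} is already part of the model of \cite{BE}, which requires every echo to stay inside its frame. For a pulse occupying $[0,T_p]$, this gives $\tau_{\max}=\tau-T_p$. When \textbf{A1} is dropped, we take \eqref{eq:f} as the model. The Doppler half of \textbf{A3} is not assumed in \cite{BE}, and we use it only in Theorem~\ref{thm:direct}.

A \emph{sample} is a finite linear combination of the Fourier coefficients of one frame:
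\begin{equation}
\label{eq:sample}
y=\sum_k s_kf[k,p]=\sum_\ell\alpha_\ell\,\phi(z_\ell)\,w_\ell^p,
\end{equation}
where $\phi(z)=\sum_ks_kz^k$. As in \cite{GTE}, it is obtained by multiplying the frame by the waveform $\sum_ks_ke^{-j2\pi kt/\tau}/H(2\pi k/\tau)$ and integrating over the PRI. The individual coefficients are never digitized. A sample is \emph{direct} if $\phi(z)=z^k$. The receiver of \cite{BE} takes direct samples on a product set of indices $(k,p)$.

A fixed list of samples gives \emph{perfect recovery} if distinct admissible scenes produce distinct data. The differences of two scenes are exactly the measures with at most $2L$ atoms at admissible locations. Perfect recovery therefore means that no such nonzero measure has all its samples equal to zero.

\section{Classic Spectral Analysis}
\label{sec:Classic}

The three lemmas in this section are known. The first consists of the invertibility of Vandermonde matrices and the annihilating filter method \cite{VMB}.

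\begin{lemma}
\label{lem:prony}
Let $g[k]=\sum_{i=1}^n\beta_i\zeta_i^k$, with nonzero $\beta_i$ and distinct nonzero $\zeta_i\in\C$. If $n\ge1$, then $g$ does not vanish at $n$ consecutive integers. If $n\le t$ for a known $t$, then the annihilating filter recovers all pairs $(\beta_i,\zeta_i)$ from $g[0],\dots,g[2t-1]$.
\end{lemma}

The second is the argument of \cite[Theorem~9]{DKP}, applied to the two ends of the hyperbolic cross. For $D\ge1$, let $\Lambda(D)$ be the set of pairs of nonnegative integers with
\[
(k+1)(p+1)\le N,\qquad \min(k,p)+1\le D.
\]
Summing a harmonic series gives $|\Lambda(D)|\le2N(1+\ln D)$.

\begin{lemma}
\label{lem:cross}
Let $\mu\ne0$ have at most $N$ atoms, and suppose that $f$ vanishes on $\Lambda(D)$. Then each delay node and each Doppler node of $\mu$ is shared by more than $D$ atoms.
\end{lemma}

\begin{proof}
Group the atoms by Doppler node:
\begin{equation}
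\label{eq:group}
f[k,p]=\sum_w g_w[k]\,w^p .
\end{equation}
Let there be $u$ groups, the smallest of which has $s$ atoms, so that $su\le N$. If $s\le D$, then $\Lambda(D)$ contains every $(k,p)$ with $0\le k<s$ and $0\le p<u$. Lemma~\ref{lem:prony} in the variable $p$ gives $g_w[k]=0$ for all $w$ and $0\le k<s$. For the smallest group this contradicts Lemma~\ref{lem:prony}. The argument for delay nodes is symmetric.
\end{proof}

Taking $D=N$ shows that the full hyperbolic cross $\Lambda(N)$ gives perfect recovery. The third lemma is a zero count from \cite[Part~III]{PS}.

\begin{lemma}
\label{lem:gap}
Let $g$ be as in Lemma~\ref{lem:prony}, with $n\ge1$ nodes in an arc of $\T$ of length at most $2\pi(1-\delta)$. Then $g$ has at most $(1-\delta)N+n$ zeros in $\{0,\dots,N-1\}$.
\end{lemma}

\begin{proof}
Extend $g$ to the entire function $g(t)=\sum_i\beta_ie^{j\theta_it}$, where $\theta_1<\dots<\theta_n\le\theta_1+2\pi(1-\delta)$. Choose $t_0\in(-\frac12,0)$ and $t_1\in(N-1,N-\frac12)$ so that the vertical lines through them contain no zeros. We apply the argument principle to the rectangle $t_0\le\operatorname{Re}t\le t_1$, $|\operatorname{Im}t|\le T$.

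On a vertical side, either the real or the imaginary part of $g$ is a nonzero real combination of the $n$ functions $e^{-\theta_i\operatorname{Im}t}$. By Rolle's theorem it has at most $n-1$ zeros. Between them $g$ stays in a half-plane, so $\arg g$ changes by at most $n\pi$ along the side.

As $T\to\infty$, the term $i=1$ dominates on the top side and the term $i=n$ on the bottom side. Together these sides contribute $(\theta_n-\theta_1)(t_1-t_0)+o(1)$. Since $t_1-t_0<N$, dividing the total by $2\pi$ proves the claim.
\end{proof}

\section{Pulse-Dependent Mixing}
\label{sec:Mixing}

Point masses in the plane can be recovered from their complex moments $\sum_\ell\beta_\ell\zeta_\ell^p$ by one-dimensional methods \cite{MVKW,SD}. We now produce such moments under the constraints of a radar receiver: each sample sees a single pulse, and only $2L$ harmonics are available.

\subsection{Noiseless Recovery}

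\begin{theorem}
\label{thm:2L}
Under \textbf{A1}, the minimal number of samples for perfect recovery is exactly $2L$. It is attained with one sample from each of the pulses $0\le p<2L$, using only the harmonics $0\le k<2L$. No receiver with perfect recovery uses fewer pulses or fewer harmonics.
\end{theorem}

\begin{proof}
Fix $2L$ distinct admissible locations. Fewer than $2L$ samples impose fewer than $2L$ linear conditions on the amplitudes, so some nonzero measure has all samples zero. The bounds on pulses and harmonics follow as in \cite{BE}. If fewer than $2L$ pulses are used, take $2L$ atoms with a common delay and solve $\sum_\ell\alpha_\ell w_\ell^p=0$ for those pulses. For harmonics, take a common Doppler frequency.

For the construction, choose $2\pi\tau_{\max}/\tau<\vartheta_1<\vartheta_2<2\pi$, and put $u_i=e^{-j\vartheta_i}$ and $\Delta=(\vartheta_2-\vartheta_1)/2$. In pulse $p$ use the polynomial
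\begin{equation}
\label{eq:phi}
\phi_p(z)=(z-u_1)^p(z-u_2)^{2L-1-p}
\end{equation}
of degree $2L-1$. The samples are $y_p=\sum_\ell\beta_\ell\zeta_\ell^p$, where
\begin{equation}
\beta_\ell=\alpha_\ell(z_\ell-u_2)^{2L-1},\qquad
\zeta_\ell=w_\ell\,\frac{z_\ell-u_1}{z_\ell-u_2}.
\end{equation}
These numbers are finite and nonzero by \textbf{A1}. With $\theta_\ell=2\pi\tau_\ell/\tau$,
\begin{equation}
|\zeta_\ell|=\frac{\sin\frac{\vartheta_1-\theta_\ell}{2}}{\sin\frac{\vartheta_2-\theta_\ell}{2}}
=\cos\Delta-\sin\Delta\,\cot\frac{\vartheta_2-\theta_\ell}{2}.
\end{equation}
Both half-angles and $\Delta$ lie in $(0,\pi)$, where the sine is positive and the cotangent is injective. Thus $|\zeta_\ell|$ determines $z_\ell$, and then $\zeta_\ell$ determines $w_\ell$. Distinct targets therefore have distinct $\zeta_\ell$, and Lemma~\ref{lem:prony} recovers the scene.
\end{proof}

Algorithm~\ref{alg:one} lists the steps of the recovery.

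\begin{algorithm}
\caption{Recovery from One Sample per Pulse}
\label{alg:one}
\textbf{Input:} Samples $y_0,\dots,y_{2L-1}$ taken with \eqref{eq:phi}\\
\textbf{Output:} Target parameters $\{\alpha_\ell,z_\ell,w_\ell\}$
\begin{algorithmic}
\STATE Find $\{\beta_\ell,\zeta_\ell\}$ with the annihilating filter
\FOR{each $\ell$}
\STATE $\theta_\ell\leftarrow\vartheta_2-2\arccot\big((\cos\Delta-|\zeta_\ell|)/\sin\Delta\big)$
\STATE $z_\ell\leftarrow e^{-j\theta_\ell}$
\STATE $w_\ell\leftarrow\zeta_\ell(z_\ell-u_2)/(z_\ell-u_1)$
\STATE $\alpha_\ell\leftarrow\beta_\ell/(z_\ell-u_2)^{2L-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:grid}
Under \textbf{A2}, with or without \textbf{A1}, the minimal number of samples for perfect recovery is exactly $2L$. It is attained using $\min(M,2L)$ pulses and the harmonics $0\le k<2L$.
\end{theorem}

\begin{proof}
The lower bound is proved as before. For $0\le n<2L$, take a sample from pulse $n\bmod M$ with $\phi(z)=(z+M+1)^n$. Since $w_\ell^M=1$, it equals $\sum_\ell\alpha_\ell\zeta_\ell^n$, where $\zeta_\ell=w_\ell(z_\ell+M+1)\neq0$. For $z\in\T$,
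\[
|\arg(z+M+1)|\le\arcsin\frac1{M+1}<\frac{\pi}{M}.
\]
Hence $w_\ell$ is the $M$th root of unity closest in angle to $\zeta_\ell$, and $z_\ell=\zeta_\ell/w_\ell-M-1$. Lemma~\ref{lem:prony} completes the proof.
\end{proof}

\subsection{Cyclic Delays}

Without \textbf{A1} or \textbf{A2} the parameter space is a full torus, and the answer changes. The fact that a torus does not embed in the plane was used in \cite[Theorem~6]{DKP} to gain one sample in a lower bound. We apply a similar obstruction to each residue class of pulses separately, and gain $L$ samples.

\begin{theorem}
\label{thm:3L}
If $(z_\ell,w_\ell)$ may be anywhere in $\T^2$, the minimal number of samples for perfect recovery is exactly $3L$. It is attained using the pulses $0\le p<2L$ and the harmonics $0\le k<2L$.
\end{theorem}

\begin{proof}
Suppose that fewer than $3L$ samples $(\phi_i,p_i)$ give perfect recovery. Some residue $c$ modulo $L$ satisfies $p_i\equiv c$ for at most two indices $i$. For $x=(z,v)\in\T^2$, let $\mu_x$ be the scene with a target of amplitude $w^{-c}/L$ at $(z,w)$ for each of the $L$ solutions of $w^L=v$. Its $i$th sample is
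\[
\frac{\phi_i(z)}{L}\sum_{w^L=v}w^{p_i-c}=
\begin{cases}
\phi_i(z)\,v^{(p_i-c)/L},&p_i\equiv c,\\
0,&\text{otherwise.}
\end{cases}
\]
The samples with $p_i\equiv c$, padded with zeros if needed, define a continuous map $\Psi:\T^2\to\C^2$.

The map $\Psi$ never vanishes, since $\mu_x$ and $2\mu_x$ must be distinguished. For $x\ne x'$, the vectors $\Psi(x)$ and $\Psi(x')$ are not proportional, since $\mu_x$ must be distinguished from every multiple of $\mu_{x'}$. Thus $\Psi$ induces a continuous injection of $\T^2$ into the complex projective line, which is a sphere. The image is compact, and it is open by invariance of domain, so it is the whole sphere. The torus and the sphere would then be homeomorphic, which is false.

For the construction, use $\phi(z)=(z+2)^p$ in the pulses $0\le p<2L$, and also $\phi(z)=z(z+2)^p$ in the pulses $0\le p<L$. Put $\zeta=w(z+2)\neq0$. Since $|\zeta|^2=5+4\operatorname{Re}z$, each value of $\zeta$ has at most two preimages in $\T^2$. They are computable from $\zeta$ and have different $z$. Grouping the targets by $\zeta$, the two sample sequences are
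\[
y_p=\sum_\zeta\beta_\zeta\zeta^p,\qquad y'_p=\sum_\zeta\beta'_\zeta\zeta^p,
\]
where $\beta_\zeta=\sum\alpha_\ell$ and $\beta'_\zeta=\sum\alpha_\ell z_\ell$ are sums over the group.

Let $n_1$ groups have $\beta_\zeta\ne0$, and call the other $n_2$ groups hidden. A hidden group consists of two targets with opposite amplitudes. Hence it has $\beta'_\zeta\ne0$, and $n_1+2n_2\le L$.

Lemma~\ref{lem:prony} applied to $y_p$ recovers the $n_1$ visible values of $\zeta$ and their $\beta_\zeta$. Let $q(\zeta)=\sum_nq_n\zeta^n$ be the monic polynomial with these roots. For $0\le p<L-n_1$ we can compute
\[
\sum_{n=0}^{n_1}q_ny'_{p+n}=\sum_{\zeta\ \mathrm{hidden}}\beta'_\zeta\,q(\zeta)\,\zeta^p .
\]
Lemma~\ref{lem:prony} with $t=\lfloor(L-n_1)/2\rfloor\ge n_2$ recovers the hidden values. All $n_1+n_2\le L$ values of $\zeta$ are now known, so a Vandermonde system in $y'_p$ yields every $\beta'_\zeta$. Finally, $\beta_\zeta$ and $\beta'_\zeta$ determine the amplitudes at the preimages of $\zeta$, because these have different $z$.
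\end{proof}

The layout of $2L$ samples followed by $L$ shifted samples is that of Cuyt and Lee \cite{CL}, and the filtering step is errors-and-erasures decoding \cite{Forney}. The mixing limits every collision to two targets, which is why no further samples are ever needed.

\section{Direct Sampling}
\label{sec:Direct}

We now return to the samples used in \cite{BE}, which are individual entries of the array $f[k,p]$ on $X=\{0,\dots,N-1\}^2$.

\begin{theorem}
\label{thm:direct}
There is an absolute constant $C$ with the following property. For every $L\ge2$ and $0<\delta<1$ there is a set $\Omega\subset X$ with
\begin{equation}
\label{eq:size}
|\Omega|\le C\,\delta^{-1}L\,\sqrt{\log 2L}\,\log\log 2L
\end{equation}
such that the direct samples $f[k,p]$, $(k,p)\in\Omega$, give perfect recovery under \textbf{A3}.
\end{theorem}

We first describe $\Omega$. We then study the measures which its deterministic part fails to detect, count their combinatorial types, and show that its random part detects all of them.

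\subsection{Sampling Scheme}

Put
\[
\lambda=\log N,\qquad D=\lambda^3,\qquad\gamma=\delta\sqrt\lambda .
\]
If $N$ is bounded by an absolute constant, or if $\gamma<1$, then the hyperbolic cross $\Lambda(N)\subset X$ already satisfies \eqref{eq:size}. For the rest of this section we assume that $N$ exceeds a sufficiently large absolute constant and that $\gamma\ge1$. Define
\[
A_r=2^{r+6},\qquad R_r=2^{\gamma2^r},
\]
and let $J$ be the least integer with $\gamma2^{J+1}\ge\lambda$. Then
\[
1\le J\le\log\lambda,\qquad\gamma2^J<\lambda,\qquad R_{J+1}\ge N.
\]

For $1\le r\le J$, the \emph{widths of level $r$} are the numbers $a=(8N/D)R_r^{-i}$, $i=0,1,\dots$, which are at least $D$. Each width defines a \emph{box}, consisting of the integer pairs with
\[
0\le k\le a,\qquad0\le p\le b,\qquad b=A_rN/a .
\]
Higher levels have fewer boxes of larger area. Since $D\le a\le8N/D$ and $A_r\le64\lambda$, every box satisfies
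\begin{equation}
\label{eq:sides}
2\lambda A_r\le\min(a,b),\qquad\max(a,b)<N .
\end{equation}

The set $\Omega$ is the union of three subsets of $X$:
\begin{enumerate}
\item \textbf{Ends of the cross} -- $\Omega_0=\Lambda(D)$.
\item \textbf{Boxes} -- $\Omega_1$ is the union of the boxes of all levels.
\item \textbf{Random samples} -- $\Omega_2$ consists of $m$ independent uniform points of $X$, where
\[
m=\lceil160\,\delta^{-1}N\sqrt\lambda\log\lambda\rceil .
\]
\end{enumerate}
We have $|\Omega_0|=O(N\log\lambda)$. Level $r$ has at most $1+\lambda/(\gamma2^r)\le2\lambda/(\gamma2^r)$ boxes, each with at most $4A_rN$ points. Therefore
\[
|\Omega_1|\le512JN\lambda/\gamma\le512\,\delta^{-1}N\sqrt\lambda\log\lambda,
\]
and \eqref{eq:size} holds.

\subsection{Scenes Vanishing on a Box}

The array $f$ vanishes on a box exactly when $\int Q\,d\mu=0$ for all $Q\in\Pol(a,b)$. We then say that $\mu$ annihilates $\Pol(a,b)$. The support of such a measure is a Cayley--Bacharach set. It is a known principle that small Cayley--Bacharach sets lie on curves of low degree \cite{LP,Picoco,Banerjee}, and a related argument is used for interpolation on roots of unity in \cite{CRS}. We prove the version needed here, which is uniform in the shape of the box.

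\begin{lemma}
\label{lem:curve}
Let $\mu\ne0$ have a support $S$ of $n$ points and annihilate $\Pol(a,b)$, where $ab\ge4n$. Then some nonzero $G\in\Pol(2n/b,2n/a)$ vanishes on $S$.
\end{lemma}

\begin{proof}
Let $a'=\lfloor a/2\rfloor$ and $b'=\lfloor b/2\rfloor$. The subspace $U\subset\Pol(a',b')$ of polynomials vanishing on $S$ has codimension at most $n<(a'+1)(b'+1)$, so it is nonzero. Let $G$ be the greatest common divisor of its elements, with bidegree $(d,e)$. From $U\subset G\cdot\Pol(a'-d,b'-e)$ we obtain
\begin{align*}
n&\ge(a'+1)(b'+1)-(a'+1-d)(b'+1-e)\\
&\ge\max\{d(b'+1),\,e(a'+1)\}.
\end{align*}
Thus $G\in\Pol(2n/b,2n/a)$.

Suppose that $S'=\{x\in S:G(x)\ne0\}$ is not empty. The polynomials in $U'=\{Q/G:Q\in U\}$ vanish on $S'$ and have no common factor. Take a nonzero $Q_1\in U'$. The elements of $U'$ divisible by a given irreducible factor of $Q_1$ form a proper subspace. Avoiding these finitely many subspaces gives $Q_2\in U'$ coprime to $Q_1$.

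Homogenize each $Q_i$ to its exact bidegree $(d_i,e_i)$. The resulting curves in $\mathbb{P}^1\times\mathbb{P}^1$ have no common component, so they meet in a finite scheme $V$ containing $S'$. Its ideal sheaf has the Koszul resolution
\begin{align*}
0\to\mathcal O&\to\mathcal O(d_1,e_1)\oplus\mathcal O(d_2,e_2)\\
&\to\mathcal I_V(d_1+d_2,e_1+e_2)\to0 .
\end{align*}
Since $\mathrm H^1(\mathcal O(d_i,e_i))=0$ and $\mathrm H^2(\mathcal O)=0$, the last sheaf has $\mathrm H^1=0$. Hence $\Pol(d_1+d_2,e_1+e_2)$ interpolates arbitrary values on $S'$.

Choose $Q$ in this space which is nonzero at exactly one point of $S'$. Then $\int GQ\,d\mu\ne0$. However, $d_i\le a'-d$ and $e_i\le b'-e$, so $GQ\in\Pol(a,b)$. This contradiction shows that $S'$ is empty.
\end{proof}

For a given box, define the \emph{weight} of a nonzero polynomial by
\[
\|G\|=b\deg_zG+a\deg_wG .
\]
The weight of a product is the sum of the weights. The next lemma shows that each component of the curve can be made to contain many atoms.

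\begin{lemma}
\label{lem:rich}
Let $\mu\ne0$ have a support $S$ of at most $N$ points and annihilate $\Pol(a,b)$, where $ab\ge16N$. There is a nonzero $G$ vanishing on $S$, with $\|G\|\le4N$, such that each irreducible factor $\Gamma$ of $G$ vanishes on at least $\|\Gamma\|/8$ points of $S$.
\end{lemma}

\begin{proof}
Take $G$ of least weight among the nonzero polynomials vanishing on $S$. Lemma~\ref{lem:curve} gives $\|G\|\le4N$, so
\[
G\in\Pol(4N/b,4N/a)\subset\Pol(a/4,b/4).
\]
The measure $\mu'=(G/\Gamma)\mu$ is nonzero by minimality. It annihilates $\Pol(a/2,b/2)$, and its $n'$ atoms are points of $S$ at which $\Gamma$ vanishes. By Lemma~\ref{lem:curve}, these atoms are zeros of a nonzero $G'$ with $\|G'\|\le8n'$. The polynomial $G'G/\Gamma$ vanishes on $S$, so minimality gives $\|\Gamma\|\le\|G'\|\le8n'$.
\end{proof}

\subsection{Counting Ambiguities}

Call $\mu$ a \emph{survivor} if it is nonzero, has at most $N$ atoms in $\T^2$, and its array $f$ vanishes on $\Omega_0\cup\Omega_1$. Let $S$ be its support, $Z$ and $W$ its sets of delay and Doppler nodes, and $s(w)$ the number of atoms with Doppler node $w\in W$. Lemma~\ref{lem:cross} gives
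\begin{equation}
\label{eq:few}
|Z|,|W|<N/D,\qquad D<s(w)\le|Z| .
\end{equation}

A survivor thus has few distinct nodes. The remaining difficulty is the pairing of delays with Doppler frequencies, since an arbitrary $N$-element subset of $Z\times W$ may take order $N\log N$ bits to describe. We shorten the description using small subsets of $S$, each of which confines $S$ to a set of controlled size. This way of counting is borrowed from the container method \cite{BMS,ST}.

For a level $r$ and $w\in W$, select the box $(a,b)$ of level $r$ with the smallest width exceeding $8s(w)$. It exists because $8s(w)<8N/D$. The number $a/R_r$ is either a smaller width or less than $D$, so
\begin{equation}
\label{eq:select}
8s(w)<a\le8R_rs(w).
\end{equation}
Put $\mathcal Q_{r,w}=\Pol(4N/b,4N/a)$. For $F\subset Z\times W$, let $\cl_r(F)$ be the set of $(z,w)\in Z\times W$ such that every polynomial in $\mathcal Q_{r,w}$ vanishing on $F$ also vanishes at $(z,w)$.

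\begin{lemma}
\label{lem:container}
For every survivor and every $1\le r\le J$, there is $F_r\subset S$ with
\[
|F_r|\le2^{1-r}N,\quad S\subset\cl_r(F_r),\quad|\cl_r(F_r)|\le R_rN .
\]
\end{lemma}

\begin{proof}
For each box of level $r$, fix a polynomial $G$ from Lemma~\ref{lem:rich}. There are at most $\lambda$ boxes, and each $G$ has at most $4N$ irreducible factors.

Form $F_r$ by keeping each point of $S$ independently with probability $2^{-r}$. For a factor $\Gamma$, the expected number of its zeros in $F_r$ is at least $2^{-r}\|\Gamma\|/8=8\|\Gamma\|/A_r$. By the Chernoff bound, the probability that it has at most $4\|\Gamma\|/A_r$ zeros in $F_r$ is at most $e^{-\|\Gamma\|/A_r}$. This is at most $e^{-2\lambda}$, by \eqref{eq:sides} and $\|\Gamma\|\ge\min(a,b)$. Summing over boxes and factors gives at most $4N\lambda e^{-2\lambda}<1/2$. By Markov's inequality, $|F_r|>2^{1-r}N$ with probability at most $1/2$. We can therefore fix $F_r$ of the required size such that every factor $\Gamma$, for every box, has more than $4\|\Gamma\|/A_r$ zeros in $F_r$.

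Consider a box $(a,b)$ of level $r$ and a polynomial $Q\in\Pol(4N/b,4N/a)$ vanishing on $F_r$. Let $\Gamma$ be an irreducible factor of the corresponding $G$, with bidegree $(d,e)$. If $\Gamma$ did not divide $Q$, B\'ezout's theorem on $\mathbb{P}^1\times\mathbb{P}^1$ would bound the number of their common zeros by
\[
d\,\frac{4N}{a}+e\,\frac{4N}{b}=\frac{4\|\Gamma\|}{A_r}.
\]
Hence every such $\Gamma$ divides $Q$, and $Q$ vanishes on $S$. This proves $S\subset\cl_r(F_r)$.

Finally, fix $w_0\in W$ and its selected box. The corresponding $G$ belongs to $\mathcal Q_{r,w_0}$ and vanishes on $F_r$. So $G(z,w_0)=0$ whenever $(z,w_0)\in\cl_r(F_r)$. The polynomial $w-w_0$ has weight $a$ and vanishes on $s(w_0)<a/8$ points of $S$, so it is not a factor of $G$. Thus $G(\cdot,w_0)$ is nonzero. By \eqref{eq:select}, its degree is at most
\[
4N/b=4a/A_r\le a/8\le R_rs(w_0).
\]
Summing over $w_0$ gives $|\cl_r(F_r)|\le R_rN$.
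\end{proof}

The set $\cl_r(F)$ depends on the values of the nodes, which vary continuously. To control this dependence we use a theorem of R\'onyai, Babai and Ganapathy \cite{RBG}: a list of $q$ polynomials of degree at most $d$ in $n$ variables over a field has at most $\binom{qd+n}{n}\le(qd+1)^n$ zero-patterns. A zero-pattern records which members of the list vanish at a point.

\begin{lemma}
\label{lem:rank}
Fix at most $2N^2$ matrices, each with at most $N+1$ rows. Suppose that their entries are monomials of degree at most $2N$ in a common set of at most $2N/D$ complex variables. As the variables vary, the list of ranks takes at most $2^N$ values.
\end{lemma}

\begin{proof}
A matrix has rank at least $i$ exactly when the sum of the squared moduli of its $i\times i$ minors is nonzero. These sums are at most $2N^2(N+1)$ real polynomials, of degree at most $4N(N+1)$, in at most $4N/D$ real variables. Their number of zero-patterns is at most
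\[
\big(8N^3(N+1)^2+1\big)^{4N/D}\le2^{24N/\lambda^2}\le2^N .\qedhere
\]
\end{proof}

Enumerate the distinct nodes of a survivor as $Z=\{z_1,z_2,\dots\}$ and $W=\{w_1,w_2,\dots\}$, in any order. Its \emph{pairing} is the set of index pairs $(i,t)$ with $(z_i,w_t)\in S$. We will use the standard bound that a set of at most $n$ elements has at most $(en/q)^q$ subsets of size at most $q$, for real $0<q\le n$.

\begin{lemma}
\label{lem:count}
The survivors have at most $2^{14\gamma N\log\lambda}$ different pairings.
\end{lemma}

\begin{proof}
Identify subsets of $Z\times W$ with sets of index pairs. Put $F_0=S$ and $K_{J+1}=Z\times W$. For $1\le r\le J$, take $F_r$ from Lemma~\ref{lem:container} and put $K_r=\cl_r(F_r)$. For all $0\le r\le J$,
\[
F_r\subset K_{r+1},\quad|F_r|\le2^{1-r}N,\quad|K_{r+1}|\le R_{r+1}N .
\]
We first record $|Z|$, $|W|$ and the numbers $s(w_t)$. By \eqref{eq:few} there are at most $N^{2+N/D}\le2^N$ possibilities. These data determine $K_{J+1}$ and all the spaces $\mathcal Q_{r,w_t}$. We then record, in order,
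\[
F_J,\ K_J,\ F_{J-1},\ K_{J-1},\ \dots,\ F_1,\ K_1,\ F_0 .
\]

Given $K_{r+1}$, the logarithm of the number of choices for $F_r$ is at most
\[
2^{1-r}N\big(\gamma2^{r+1}+r-1+\log e\big)\le4\gamma N+2N\le6\gamma N .
\]

Now let the index set $F_r$ be given, with $r\ge1$. For each pair $(i,t)$, form the matrix whose rows are the monomials of $\mathcal Q_{r,w_t}$ evaluated at the points of $F_r$. The pair belongs to $K_r$ exactly when appending the row for $(z_i,w_t)$ leaves the rank unchanged. With the nodes regarded as variables, these two matrices depend only on the data already recorded. Lemma~\ref{lem:rank}, applied to all pairs together, shows that $K_r$ has at most $2^N$ possible values.

The number of records is therefore at most
\[
2^{N+6\gamma N(J+1)+NJ}\le2^{7\gamma N(J+1)}\le2^{14\gamma N\log\lambda}.
\]
The last entry of a record is the pairing.
\end{proof}

\subsection{Noiseless Recovery}

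We use the double sampling bound of \cite[Appendix~A2]{BEHW}. Let $\mathcal R$ be a family of subsets of $X$ which has at most $\Pi$ different intersections with any set of at most $2m$ points. Draw $m\ge8/\rho$ independent uniform points of $X$. The probability that they miss some member of $\mathcal R$ of size at least $\rho|X|$ is at most
\begin{equation}
\label{eq:net}
2\,\Pi\,2^{-\rho m/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Let $\mathcal R$ consist of the sets $\{(k,p)\in X:f[k,p]\ne0\}$, taken over the survivors whose nodes satisfy \textbf{A3}. If two distinct admissible scenes agree on $\Omega_0\cup\Omega_1$, their difference is such a survivor. It suffices to show that, with positive probability, $\Omega_2$ meets every member of $\mathcal R$.

We first show that the members of $\mathcal R$ are large. Since $\delta\ge\lambda^{-1/2}$, \eqref{eq:few} gives $|Z|,|W|\le\delta N/2$. Fix $w\in W$ in \eqref{eq:group}. By Lemma~\ref{lem:gap}, $g_w[k]\ne0$ for at least $\delta N/2$ values of $0\le k<N$. For each of them $f[k,\cdot]$ is a nonzero exponential sum with nodes in $W$, so it is nonzero for at least $\delta N/2$ values of $0\le p<N$. We may thus take $\rho=\delta^2/4$, and then $m\ge8/\rho$.

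Next we bound $\Pi$. Fix $Y\subset X$ with $|Y|\le2m$, and fix a pairing $E$. To each $y=(k,p)\in Y$ attach the row vector
\[
\mathbf v_y=\big(z_i^kw_t^p\big)_{(i,t)\in E}.
\]
Then $f[y]$ is the product of $\mathbf v_y$ with the vector of amplitudes. Choose a set $Y_0$ of zeros of $f$ in $Y$ whose rows form a basis for the span of the rows of all such zeros. We have $|Y_0|\le N$, and for $y\in Y$,
\[
f[y]=0\iff\mathbf v_y\in\operatorname{span}\{\mathbf v_{y'}:y'\in Y_0\}.
\]
There are at most $(2em/N)^N\le\lambda^{2N}$ choices for $Y_0$. Given $E$ and $Y_0$, the conditions on the right are rank conditions in the nodes alone. By Lemma~\ref{lem:rank} they have at most $2^N$ joint outcomes. Together with Lemma~\ref{lem:count}, this allows us to take
\[
\Pi=2^{14\gamma N\log\lambda}\,\lambda^{2N}\,2^N\le2^{17\gamma N\log\lambda}.
\]

On the other hand, $\rho m/2\ge20\gamma N\log\lambda$. By \eqref{eq:net}, the probability that $\Omega$ fails to give perfect recovery is at most $2^{1-3\gamma N\log\lambda}\le2^{-N}$.
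\end{proof}

The proof shows that a single draw of $\Omega$ works for all scenes simultaneously, with probability at least $1-4^{-L}$. The guard band may also shrink with $L$. For $\delta=(\log2L)^{-1/4}$, the admissible region is a $1-o(1)$ fraction of the unambiguous region, and $O(L\log^{3/4}L\,\log\log L)$ coefficients suffice.

\section{Comparison to Previous Approaches}
\label{sec:Previous}

\subsection{Number of Samples}

Table~\ref{tab:compare} lists the non-adaptive designs which recover every scene. There is no conflict with the lower bound of \cite{BE}, which concerns product sets of indices. Its separate requirements of $2L$ pulses and $2L$ harmonics remain valid, and Theorems~\ref{thm:2L}, \ref{thm:3L} and~\ref{thm:direct} meet both with equality.

\begin{table}[ht]
\centering
\caption{Sample counts for continuous delay and Doppler}
\label{tab:compare}
\scriptsize
\begin{tabular}{llll}
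\hline
Source & Samples & Scenes & Count\\
\hline
\cite{BE} & direct, fixed $\kappa$ & \textbf{A1} & $4L^2$\\
\cite{Sauer,DKP} & direct & all & $(2+o(1))L\ln L$\\
Thm.~\ref{thm:direct} & direct & \textbf{A3}, fixed $\delta$ & $O(L\sqrt{\log L}\log\log L)$\\
Thm.~\ref{thm:3L} & mixed & all & $3L$, optimal\\
Thm.~\ref{thm:2L} & mixed & \textbf{A1} & $2L$, optimal\\
\hline
\end{tabular}
\end{table}

The earlier methods with linear counts give different guarantees. The scheme of \cite{PW} is adaptive. That of \cite{CL} uses $3L$ samples when a chosen projection of the nodes has no collisions, and otherwise requests more samples. That of \cite{PBV} uses a rectangular grid of $O(L)$ samples, so by the bound of \cite{BE} it cannot cover all scenes.

\subsection{Practical Considerations}

All our results concern noiseless data, and we make no claim comparable to the signal-to-noise analysis of \cite{BE}. In particular, the gains \eqref{eq:phi} can have a dynamic range exponential in $L$, so Algorithm~\ref{alg:one} should not be expected to tolerate much noise when $L$ is large.

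Theorem~\ref{thm:direct} is a uniqueness statement and does not supply an efficient recovery algorithm. Its constants are large, so its advantage over the hyperbolic cross is asymptotic. The guard band enters only through Lemma~\ref{lem:gap}. Without it, $f$ can be the indicator of a coset of a sublattice of index $N$, which a random sample detects with probability only $1/N$.

\section{Conclusion}

We showed that the quadratic sample count of sub-Nyquist pulse-Doppler radar comes from sampling all pulses alike. With pulse-dependent mixing the minimal count is exactly $2L$, or exactly $3L$ when delays wrap around. With individual Fourier coefficients and a thin guard band, $O(L\sqrt{\log L}\log\log L)$ samples suffice, which is asymptotically fewer than the hyperbolic cross.

It remains open whether $O(L)$ direct samples suffice, and whether the guard band in Theorem~\ref{thm:direct} can be removed.

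\begin{thebibliography}{99}

\bibitem{BE} O.~Bar-Ilan and Y.~C. Eldar, ``Sub-Nyquist radar via Doppler focusing,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~7, 2014. arXiv:1211.0722.

\bibitem{ME} K.~V. Mishra and Y.~C. Eldar, ``Sub-Nyquist radar: Principles and prototypes,'' arXiv:1803.01819.

\bibitem{Sauer} T.~Sauer, ``Prony's method in several variables: Symbolic solutions by universal interpolation,'' \emph{J. Symbolic Comput.}, vol.~84, 2018. arXiv:1603.03944.

\bibitem{DKP} B.~Diederichs, M.~N. Kolountzakis, and E.~Papageorgiou, ``How many Fourier coefficients are needed?'' arXiv:2107.10348.

\bibitem{PW} G.~Plonka and M.~Wischerhoff, ``How many Fourier samples are needed for real function reconstruction?'' \emph{J. Appl. Math. Comput.}, vol.~42, 2013.

\bibitem{CL} A.~Cuyt and W.-s. Lee, ``Multivariate exponential analysis from the minimal number of samples,'' arXiv:1610.06329.

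\bibitem{PBV} H.~Pan, T.~Blu, and M.~Vetterli, ``Efficient multidimensional Diracs estimation with linear sample complexity,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~17, 2018.

\bibitem{GTE} K.~Gedalyahu, R.~Tur, and Y.~C. Eldar, ``Multichannel sampling of pulse streams at the rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~4, 2011.

\bibitem{VMB} M.~Vetterli, P.~Marziliano, and T.~Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~50, no.~6, 2002.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis I}. Springer, 1972.

\bibitem{MVKW} P.~Milanfar, G.~C. Verghese, W.~C. Karl, and A.~S. Willsky, ``Reconstructing polygons from moments with connections to array processing,'' \emph{IEEE Trans. Signal Process.}, vol.~43, no.~2, 1995.

\bibitem{SD} P.~Shukla and P.~L. Dragotti, ``Sampling schemes for multidimensional signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~7, 2007.

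\bibitem{Forney} G.~D. Forney, ``On decoding BCH codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~4, 1965.

\bibitem{LP} A.~F. Lopez and G.~P. Pirola, ``On the curves through a general point of a smooth surface in $\mathbb{P}^3$,'' \emph{Math. Z.}, vol.~219, 1995.

\bibitem{Picoco} N.~Picoco, ``Geometry of points satisfying Cayley--Bacharach conditions and applications,'' arXiv:2201.01665.

\bibitem{Banerjee} I.~Banerjee, ``Error terms for the motives of discriminant complements and a Cayley--Bacharach theorem,'' arXiv:2403.07272.

\bibitem{CRS} E.~Chattopadhyay, N.~Ringach, and N.~Spooner, ``Product expansion of random codes via analytic techniques,'' arXiv:2610.02512.

\bibitem{BMS} J.~Balogh, R.~Morris, and W.~Samotij, ``Independent sets in hypergraphs,'' \emph{J. Amer. Math. Soc.}, vol.~28, 2015.

\bibitem{ST} D.~Saxton and A.~Thomason, ``Hypergraph containers,'' \emph{Invent. Math.}, vol.~201, 2015.

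\bibitem{RBG} L.~R\'onyai, L.~Babai, and M.~K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~14, 2001.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, no.~4, 1989.

\end{thebibliography}

\end{document}
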